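# Rate-limited one-way key generation from Gaussian sources: a deterministic lattice protocol with optimal exponents near capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret key generation from scalar Gaussian sources with one rate-limited public message, when the eavesdropper's observation is noisier than the legitimate receiver's. Luzzi, Ling and Bloch attained the optimal trade-off between key rate and public rate with nested lattices, using a dither and randomized rounding. We give a nested lattice protocol that uses neither, and whose error probability and leakage are exponentially small at every key rate below the trade-off curve. We also prove a matching converse near the curve, provided that the eavesdropper's observation is correlated with the source. For every positive public rate, and every key rate above a critical value that is strictly below the curve, we determine exactly which pairs of positive error and secrecy exponents one-way protocols can achieve, with leakage measured in Kullback-Leibler divergence. The lattice protocol achieves all of these pairs. The converse rests on a comparison inequality for the heat flow.

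## I. Introduction

Two terminals with correlated observations can agree on a secret key by public discussion [1], [2]. For Gaussian observations and a single message of limited rate, Watanabe and Oohama [3] found the largest key rate $\bar R_K(R_P)$ as a function of the public rate $R_P$. Structured schemes have been built from lattices [4]–[6] and from sparse regression codes [7]. The deterministic lattice scheme of [5] loses half a nat.

The closest work to ours is that of Luzzi, Ling and Bloch [6], whose Theorem 2 shows that a chain of three lattices attains $\bar R_K(R_P)$. Their protocol needs a public dither and a randomized quantizer, and they ask whether these can be removed. Their bounds pass through a flatness factor that is shown to decay like $\exp(-n/\mathrm{polylog}\,n)$, so they give no positive exponent.

Our main result, Theorem 2 below, strengthens their theorem in three ways. The protocol is deterministic and undithered. Its error probability and leakage decay exponentially at all key rates below $\bar R_K(R_P)$. Finally, if the eavesdropper's correlation is nonzero and the key rate exceeds a critical value below $\bar R_K(R_P)$, the protocol achieves every pair of positive exponents that any one-way protocol achieves, whether structured, randomized or neither. As in [6], the lattices come from an existence argument, and we make no claim of computational efficiency.

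*Deterministic quantization.* Randomized rounding typically displaces its input by a vector of nearly fixed length that is nearly orthogonal to the input. We impose this geometry directly: Alice takes the lattice point closest to a ring around a multiple of her observation. Such a point is available for every input, by the smooth covering theorem of Ordentlich, Regev and Weiss [8]. The multiple depends on the norm of the observation. The idea of adapting a quantizer to the empirical law of the source appears in the work of Kelly and Wagner [9].

*Reconciliation and privacy amplification.* The message and the key are cosets in a lattice chain, as in [5], [6]. Bob's decoder is a geometric form of minimum-entropy decoding [10]. The leakage is bounded by the universal hashing argument of [11], [12].

*Error and secrecy exponents.* Achievable exponents for related key agreement models appear in [13], [14]. For privacy amplification alone, the divergence exponent is known above a critical rate [15]. Second-order results [16]–[18] concern the different regime of fixed error probability. With a finite public rate the source must be quantized, and the exponent bounds in [9] for quantization followed by binning do not meet in general. One difficulty is that the most harmful noise is correlated with the quantization error, which is unknown for an arbitrary protocol. To our knowledge, matching exponents for the model of [3], [6] have not been obtained before.

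*A comparison inequality.* We handle this difficulty by running the heat flow at a variable speed. The cost of doing so is an integral of Fisher information, and we show that it is at most its Gaussian value (Theorem 1). The proof combines the semigroup interpolation used for entropic transport costs [19] with a single-crossing argument of the kind in [20]. To pass from functions to events we use reverse hypercontractivity, following Liu, van Handel and Verdú [21]. Tan [22] has recently used entropy dissipation along a Gaussian semigroup in a second-order converse for the broadcast channel.

*Organization.* Section II collects facts on lattices and Gaussian large deviations. Section III proves the comparison inequality. Section IV presents the model, the protocol and the main theorem, followed by its proof. Section V lists open questions. The appendices prove the lemmas of Section II.

## II. Preliminaries on lattices and Gaussian large deviations

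*Notation.* Logarithms are natural. We write $\mathbb H$, $h$, $\mathbb I$ and $\mathbb D$ for entropy, differential entropy, mutual information and divergence. We set $[x]^+=\max(x,0)$ and $\cos(u,x)=\langle u,x\rangle/(\|u\|\|x\|)$. The closed ball with center $x$ and radius $r$ is $B(x,r)$. For a number $c\in[-1,1]$, we put $\bar c=\sqrt{1-c^2}$.

For $x_0\in\mathbb R^n$ and a unit vector $\omega$, define the *ring*
$$\mathcal O(x_0,\omega)=\{x_0+v:\ \|v\|=1,\ v\perp\omega\}.$$
The following lemma, proved in Appendix A, supplies the fine lattice. This lattice does not depend on the source or on the rates.

**Lemma 1.** *For all large $n$ there is a lattice $\Lambda_1\subset\mathbb R^n$ with the following properties.*

*(a) Every ball of radius $r\le e^{\sqrt n}$ contains at most $2e^{\sqrt n}\max(1,r)^n$ points of $\Lambda_1$.*

*(b) Every ring is within distance $O(n^{-1/4})$ of a point of $\Lambda_1$, with an absolute implied constant.*

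*(c) Nonzero vectors of $\Lambda_1$ have norm at least $\frac12e^{-\sqrt n}$.*

The exponents will be expressed through the functions
$$\iota(c)=-\tfrac12\log(1-c^2),\qquad d(s)=\tfrac12(s-1-\log s),$$
$$F(\kappa)=\max_{|w|<1}\{\kappa w-\iota(w)\}=\tfrac12\Big(\sqrt{1+4\kappa^2}-1-\log\tfrac{1+\sqrt{1+4\kappa^2}}2\Big).\tag{1}$$
The maximizer in (1) is the solution of $w/(1-w^2)=\kappa$. If $N\sim\mathcal N(0,I_n)$, then $\|N\|^2/n$ has density $e^{-nd(s)+O(\log n)}$, uniformly on compact subsets of $(0,\infty)$. The Chernoff bound gives $\mathbb P\{d(\|N\|^2/n)>E\}\le2e^{-nE}$.

**Definition 1.** Fix $0<\rho<1$. For $s,m>0$, $|q|\le1$ and $|c|<1$, put $\kappa=\rho\sqrt{sm}/(1-\rho^2)$ and
$$L_\rho(s,q;m,c)=d(s)+d(m)+\iota(c)-\iota(\rho)+\frac{\rho^2(s+m)}{2(1-\rho^2)}-\kappa qc-F(\kappa\bar q\bar c).\tag{2}$$

Here $s$ and $m$ will be the empirical powers of two $\rho$-correlated vectors, and $q$ and $c$ their cosines with a codeword. Both $L_\rho$ and $\partial_cL_\rho$ are continuous on this domain. The next two lemmas are proved in Appendix B.

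**Lemma 2.** *(a) If $|q|<1$, then $L_\rho(s,q;m,c)-\iota(c)=L_\rho(m,c;s,q)-\iota(q)$. If $q\ge0$, replacing $c$ by $|c|$ does not increase $L_\rho$.*

*(b) Each set $\{(s,q,m,c):L_\rho\le E\}$ is compact.*

*(c) We have $L_\rho\ge d(s)$, with equality exactly at the **typical point** $m=\rho^2s+1-\rho^2$, $c=\rho q\sqrt{s/m}$.*

*(d) Fix $(s,q)$ with $d(s)<E$. Then $\{(m,c):L_\rho<E\}$ is connected, and it is dense in $\{(m,c):L_\rho\le E\}$.*

**Lemma 3.** *Let $x,u\in\mathbb R^n$ be fixed nonzero vectors with $\|x\|^2=ns$ and $\cos(u,x)=q$. Let $W\sim\mathcal N(\rho x,(1-\rho^2)I_n)$. The following bounds hold uniformly in $q$, and in $s$ in a compact subset of $(0,\infty)$.*

*(a) The density of $(\|W\|^2/n,\cos(u,W))$ at $(m,c)$ is at most*
$$\exp\big(-n[L_\rho(s,q;m,c)-d(s)]+O(\log n)\big),$$
*uniformly on compact subsets of $(0,\infty)\times(-1,1)$.*

*(b) For every $E$, there is such a compact subset that contains this pair with probability at least $1-e^{-nE}$ for large $n$.*

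## III. A comparison inequality for the heat flow

In this section, $U$ takes finitely many values, and $X$ is a bounded random vector in $\mathbb R^n$ with a bounded density. Let $N\sim\mathcal N(0,I_n)$ be independent of $(U,X)$, and write
$$X_\tau=X+\sqrt\tau N,\qquad P_tf(u,x)=\mathbb Ef(u,x+\sqrt tN).$$

**Definition 2.** For $D,t,\tau>0$, let $b$ be the positive root of $Db^2+tb=D+\tau$, and set
$$C_D(t,\tau)=\frac{D(b-1)^2}{2t}+d(b).\tag{3}$$

The scalar channel $x\mapsto\mathcal N(bx,bt)$ carries $\mathcal N(0,D)$ to $\mathcal N(0,D+\tau)$. Its average divergence from the channel $x\mapsto\mathcal N(x,t)$ is $C_D(t,\tau)$. So (3) is a price at which noise of variance $t$ can imitate noise of variance $\tau$ on a Gaussian input. Our first result says that this price suffices for every input whose entropy grows no more than that of the Gaussian.

**Theorem 1.** *Suppose that, for some $D,\tau_0>0$,*
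$$h(X_{\tau_0}|U)-h(X|U)\le\frac n2\log\Big(1+\frac{\tau_0}D\Big).\tag{4}$$
*Then for every $\tau\ge\tau_0$,*
$$h(X_\tau|U)-h(X_{\tau_0}|U)\le\frac n2\log\frac{D+\tau}{D+\tau_0}.\tag{5}$$
*Moreover, let $f(u,\cdot)$ be bounded and smooth, with bounded derivatives and $\inf f>0$. Then for every $\tau\ge\tau_0$ and $t>0$,*
$$\mathbb E\log P_tf(U,X)\ge\mathbb E\log f(U,X_\tau)-nC_D(t,\tau).\tag{6}$$

Inequality (5) is a standard consequence of Stam's inequality. The new statement is (6).

*Proof. Step 1: single crossing.* Let $p_\theta(\cdot|u)$ be the conditional density of $X_\theta$, and let
$$J(\theta)=\tfrac1n\mathbb E\|\nabla\log p_\theta(X_\theta|U)\|^2,\qquad \xi(\theta)=J(\theta)-\frac1{D+\theta}.$$
De Bruijn's identity and Stam's inequality [23], averaged over $U$, give
$$\frac{d}{d\theta}h(X_\theta|U)=\frac n2J(\theta),\qquad J(\theta+\zeta)\le\beta^2J(\theta)+\frac{(1-\beta)^2}\zeta$$
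for $\theta,\zeta>0$ and $0\le\beta\le1$. Optimizing $\beta$ shows that $1/J(\theta)-\theta$ is nondecreasing. Hence, once $\xi$ is nonpositive, it remains so.

Since $h(X_\theta|U)\ge h(X|U)$, assumption (4) shows that $J$ is integrable at $0$ and that $\int_0^{\tau_0}\xi\le0$. There is therefore $\theta_*\in[0,\tau_0)$ with $\xi>0$ on $(0,\theta_*)$ and $\xi\le0$ on $(\theta_*,\infty)$. This proves (5), and also
$$\int_0^\tau\xi(\theta)\,d\theta\le0.\tag{7}$$

*Step 2: a change of time.* Put $\alpha=(b-1)/t$ and
$$\theta(r)=(1+\alpha r)\big(D+(1+\alpha D)r\big)-D,\qquad0\le r\le t.$$
Then $\theta(0)=0$, $\theta(t)=\tau$, and
$$\theta'(r)-1=2\alpha\big(D+(1+\alpha D)r\big).$$
We have $1+\alpha D>0$. This is clear if $\alpha\ge0$, and otherwise it follows from $0<b<1$ and $\theta(t)>0$. Thus $\theta'$ stays on one side of $1$ and moves monotonically away from it.

The function $\theta$ is increasing if $\alpha\ge0$, and strictly concave if $\alpha<0$. In both cases there is a unique $r_*\in[0,t)$ with $\theta(r_*)=\theta_*$. Furthermore, $\theta'>0$ on $[0,r_*]$ and $\theta>\theta_*$ on $(r_*,t]$.

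Let $\lambda=(\theta'(r_*)-1)^2/\theta'(r_*)\ge0$. The convex function $z\mapsto(z-1)^2-\lambda z$ is nonpositive at $1$ and vanishes at $\theta'(r_*)$. Its value at $\theta'(r)$ is therefore nonpositive for $r<r_*$ and nonnegative for $r>r_*$. These signs are opposite to those of $\xi(\theta(r))$. By (7),
$$\int_0^t(\theta'-1)^2\xi(\theta)\,dr\le\lambda\int_0^t\theta'\,\xi(\theta)\,dr=\lambda\int_0^\tau\xi\le0.$$
Consequently,
$$\int_0^t\frac{(\theta'-1)^2}8J(\theta)\,dr\le\int_0^t\frac{(\theta'-1)^2}{8(D+\theta)}\,dr=\frac{\alpha^2}2\int_0^t\Big(D+\frac r{1+\alpha r}\Big)dr=C_D(t,\tau).\tag{8}$$

*Step 3: interpolation.* The function $g_r=\log P_{t-r}f$ has bounded derivatives and satisfies $\partial_rg_r=-\frac12(\Delta g_r+\|\nabla g_r\|^2)$. Let $\phi(r)=\mathbb Eg_r(U,X_{\theta(r)})$, which is continuous on $[0,t]$. For $0<r<t$, we integrate by parts and then complete the square:
$$\begin{aligned}
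\phi'(r)&=\mathbb E\Big[\frac{\theta'-1}2\Delta g_r-\frac12\|\nabla g_r\|^2\Big]\\
&=\mathbb E\Big[-\frac{\theta'-1}2\langle\nabla g_r,\nabla\log p_{\theta(r)}\rangle-\frac12\|\nabla g_r\|^2\Big]\le\frac{(\theta'-1)^2}8\,nJ(\theta(r)).
\end{aligned}$$
By (8), $\phi(t)-\phi(0)\le nC_D(t,\tau)$, which is (6). ∎

**Corollary 1.** *Assume (4). Let $\tau>\tau_0$, $t>0$ and $0<\eta<\min(t,\tau-\tau_0)$. If a measurable set $\mathcal F$ satisfies $P_\tau1_{\mathcal F}(U,X)\ge\gamma>0$ almost surely, then*
$$\mathbb P\{(U,X_t)\in\mathcal F\}\ge\gamma^{\tau/\eta}\,e^{-nC_D(t-\eta,\tau-\eta)}.$$

*Proof.* We use Borell's reverse hypercontractive inequality [24] in the following form. If $N,N'$ are independent standard Gaussian vectors, $\varphi\ge0$ is bounded and $0<\beta<1$, then
$$\mathbb E\log\mathbb E\big[\varphi(\sqrt{1-\beta}\,N+\sqrt\beta\,N')\,\big|\,N\big]\ge\beta^{-1}\log\mathbb E\,\varphi(N)^\beta.$$
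Taking $\beta=\eta/\tau$ and $\varphi(z)=1_{\mathcal F}(u,x+\sqrt\tau z)$, and averaging over $(u,x)$, gives
$$\mathbb E\log P_\eta1_{\mathcal F}(U,X_{\tau-\eta})\ge(\tau/\eta)\log\gamma.$$
Apply (6) at the times $(t-\eta,\tau-\eta)$ to $f=\zeta+P_\eta1_{\mathcal F}$, where $\zeta>0$. By Jensen's inequality, its left side is at most $\log(\zeta+\mathbb P\{(U,X_t)\in\mathcal F\})$. Now let $\zeta\to0$. ∎

## IV. Secret key generation

### A. System model

Alice, Bob and Eve observe vectors $X,Y,Z\in\mathbb R^n$, whose coordinates are i.i.d. centered jointly Gaussian triples. After rescaling and changing signs, all variances equal $1$, and the correlations of $X$ with $Y$ and $Z$ are nonnegative numbers $\rho_1$ and $\rho_2$. We put $\sigma_i^2=1-\rho_i^2$ and $L_i=L_{\rho_i}$. Except in Corollary 2, we assume
$$0<\rho_2<\rho_1<1.$$
No Markov condition is imposed on $(X,Y,Z)$.

In a *one-way protocol*, Alice computes a message $S\in\mathcal S_n$ and a key $K\in\mathcal K_n$ from $X$. Bob computes $\hat K$ from $(S,Y)$. Both may use private randomness. They may also use public randomness independent of the sources, such as a dither, which then counts as part of Eve's observation. The error probability and the leakage are
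$$\epsilon_n=\mathbb P\{\hat K\ne K\},\qquad\Delta_n=\log|\mathcal K_n|-\mathbb H(K)+\mathbb I(K;S,Z).\tag{9}$$
Thus $\Delta_n$ is the sum of the uniformity and strong secrecy criteria of [6]. It equals $\mathbb D(p_{KSZ}\|\mathcal U\times p_{SZ})$, where $\mathcal U$ is uniform on $\mathcal K_n$.

**Definition 3.** Fix $R_P>0$. A key rate $R_K$ is *$(E_1,E_2)$-achievable* if some sequence of one-way protocols satisfies
$$\log|\mathcal S_n|\le nR_P+o(n),\qquad\log|\mathcal K_n|=nR_K+o(n),$$
$$\epsilon_n\le e^{-nE_1+o(n)},\qquad\Delta_n\le e^{-nE_2+o(n)}.$$

When $\epsilon_n$ and $\Delta_n$ are only required to vanish, the largest key rate is [3], [6]
$$\bar R_K(R_P)=\frac12\log\Big(e^{-2R_P}+\frac{\sigma_2^2}{\sigma_1^2}(1-e^{-2R_P})\Big).\tag{10}$$

We now define its counterpart for exponents $E_1,E_2>0$. Call $s>0$ *admissible* if $d(s)<\min(E_1,E_2)$. For $0<q<1$, let
$$A(s,q;m,c)=\iota(q)-\iota(c)+L_2(s,q;m,c)-d(m).\tag{11}$$
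For admissible $s$, define the following extrema over $(m,c)$:
$$\Phi(s,q)=\max_{L_1\le E_1}\{\iota(q)-\iota(c)\},\qquad\Psi(s,q)=\min_{L_2\le E_2}A(s,q;m,c).\tag{12}$$
Finally, set
$$R^*(E_1,E_2)=\inf_{s\text{ admissible}}\ \ \sup_{q:\ \Phi(s,q)\le R_P}\Psi(s,q)-R_P.\tag{13}$$
The parameter $q$ is the quantizer resolution that Alice chooses after seeing the power $s$ of her observation. The quantity $\Phi$ is the public rate that Bob needs in the worst noise event of exponent at most $E_1$. The quantity $\Psi$ is Eve's uncertainty about the quantized vector in the worst event of exponent at most $E_2$.

### B. Secret key generation protocol

The protocol uses a chain $\Lambda_3\subset\Lambda_2\subset\Lambda_1$, with $\Lambda_1$ from Lemma 1. It also uses an interval $\mathcal I=\{s:d(s)\le E\}$, for some $E>0$, and a step function $q:\mathcal I\to(0,1)$ with finitely many steps. Let $\varrho=1+\max_se^{\iota(q(s))}$. Let $Q_{\Lambda_2}$ be the quantizer associated with any fundamental region of $\Lambda_2$. Ties are broken by a fixed enumeration of $\Lambda_1$.

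- Alice computes $s=\|X\|^2/n$ and $\omega=X/\|X\|$. If $s\notin\mathcal I$, she sets $X_Q=0$. Otherwise, with $q=q(s)$, she lets $X_Q$ be the point of $\Lambda_1$ closest to the ring $\mathcal O((q/\bar q)\,\omega,\omega)$.
- She publishes $S=X_Q-Q_{\Lambda_2}(X_Q)$ and keeps $K=Q_{\Lambda_2}(X_Q)\bmod\Lambda_3$.
- Bob finds the point $\hat X_Q$ of $(S+\Lambda_2)\cap B(0,\varrho)$ closest to the line $\mathbb RY$. He outputs $\hat K=Q_{\Lambda_2}(\hat X_Q)\bmod\Lambda_3$.

The message and key alphabets are $\Lambda_1/\Lambda_2$ and $\Lambda_2/\Lambda_3$. The pair $(S,K)$ and the coset $X_Q+\Lambda_3$ determine each other.

We can now state the main result. Its proof occupies the rest of this section.

**Theorem 2.** *Let $0<\rho_2<\rho_1<1$ and $R_P>0$. There exist $E_0>0$ and $R_{\rm cr}<\bar R_K(R_P)$, depending only on $\rho_1,\rho_2,R_P$, such that the following hold for all $R_K,E_1,E_2>0$.*

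1. *If $R_K$ is $(E_1,E_2)$-achievable, then $R_K\le\max\{E_2,R^*(E_1,E_2)\}$.*
2. *If $E_1,E_2\le E_0$, then $R_K$ is $(E_1,E_2)$-achievable if and only if*
$$R_K\le R^*(E_1,E_2).$$
*In that case it is achieved by the deterministic lattice protocol above, with suitable parameters for each $n$. Moreover, $R^*(E_1,E_2)\to\bar R_K(R_P)$ as $E_1,E_2\to0$.*
3. *If $R_K>R_{\rm cr}$ and $\max(E_1,E_2)>E_0$, then $R_K$ is not $(E_1,E_2)$-achievable.*

For $R_K>R_{\rm cr}$, the set of all achievable pairs of positive exponents is therefore
$$\{(E_1,E_2)\in(0,E_0]^2:\ R^*(E_1,E_2)\ge R_K\}.$$
We also recover the trade-off of [6, Theorem 2], with exponential decay and without any randomization.

**Corollary 2.** *Let $0\le\rho_2<\rho_1<1$, $R_P>0$ and $0<R_K<\bar R_K(R_P)$. The deterministic lattice protocol achieves these rates with $\epsilon_n+\Delta_n=e^{-\Omega(n)}$.*

*Proof.* For $\rho_2>0$, apply part 2 with small exponents. For $\rho_2=0$, design the protocol for a sufficiently small positive correlation, using the continuity of (10). Replacing Eve's observation by an independent one does not increase $\Delta_n$. ∎

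### C. Properties of the quantizer and the sublattices

In Sections IV-C to IV-E, the rates, the interval $\mathcal I$ and the function $q(\cdot)$ are fixed while $n\to\infty$.

Points of Alice's ring have norm $1/\bar q=e^{\iota(q)}$ and cosine $q$ with $X$. By Lemma 1(b), uniformly over all $X$ with $s\in\mathcal I$,
$$\|X_Q\|=e^{\iota(q(s))}+o(1),\qquad\cos(X_Q,X)=q(s)+o(1).\tag{14}$$
In particular, $X_Q\in B(0,\varrho)$ for every $X$ once $n$ is large.

Let $W=Y$ for $i=1$ and $W=Z$ for $i=2$. When $s\in\mathcal I$, put $m=\|W\|^2/n$ and $c=\cos(X_Q,W)$. By Lemma 3(b), we may confine $(m,c)$ to a compact set $\Omega$, outside an event whose probability has an exponent as large as we wish. By Lemma 3(a), (14) and uniform continuity, the density of $(s,m,c)$ on $\mathcal I\times\Omega$ is at most
$$\exp\big(-nL_i(s,q(s);m,c)+o(n)\big).\tag{15}$$

To choose the sublattices, take a prime $p\in[e^{2\sqrt n},4e^{2\sqrt n}]$. Set $k_1=\lfloor nR_P/\log p\rfloor$ and $k_2=\lfloor nR_K/\log p\rfloor$. In $\Lambda_1/p\Lambda_1\cong\mathbb F_p^n$, draw a uniformly random pair of nested subspaces of codimensions $k_1$ and $k_1+k_2$. Let $\Lambda_2$ and $\Lambda_3$ be their preimages in $\Lambda_1$. The public rate and the key rate then tend to $R_P$ and $R_K$.

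By Lemma 1(c), for large $n$, distinct points $u,u'\in\Lambda_1\cap B(0,\varrho)$ remain distinct modulo $p\Lambda_1$. A nonzero vector lies in a random subspace of codimension $k$ with probability $(p^{n-k}-1)/(p^n-1)\le p^{-k}$. Hence
$$\mathbb P\{u-u'\in\Lambda_j\}\le|\Lambda_1/\Lambda_j|^{-1},\qquad j=2,3.\tag{16}$$
We write $\mathbb E_\Lambda$ for the average over this choice. Note that $X_Q$ does not depend on it.

### D. Reliability

If $s\notin\mathcal I$, then $X_Q=0$. Almost surely this is the only lattice point on $\mathbb RY$, so Bob is correct.

If $s\in\mathcal I$, then by (14) the distance from $X_Q$ to $\mathbb RY$ is
$$r=\|X_Q\|\,\bar c=e^{\iota(q)-\iota(c)}+o(1).$$
An error requires a second point of $(X_Q+\Lambda_2)\cap B(0,\varrho)$ within distance $r$ of that line. The relevant part of $B(0,\varrho)$ is covered by $O(n)$ balls of radius $r+1/n$. By Lemma 1(a), it contains at most $\exp(n[\iota(q)-\iota(c)]^++o(n))$ points of $\Lambda_1$.

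Given $(X,Y)$, the union bound and (16) therefore bound the average error probability by
$$\exp\Big(-n\big[R_P-[\iota(q)-\iota(c)]^+\big]^++o(n)\Big).$$
Define
$$G_1(s,q)=\min_{m,c}\Big\{L_1(s,q;m,c)+\big[R_P-[\iota(q)-\iota(c)]^+\big]^+\Big\}.$$
Integrating against (15), we obtain
$$\mathbb E_\Lambda\epsilon_n\le\exp\Big(-n\inf_{s\in\mathcal I}G_1(s,q(s))+o(n)\Big).\tag{17}$$

### E. Uniformity and strong secrecy

Let $M=|\Lambda_1/\Lambda_3|\le e^{n(R_P+R_K)}$ and $\pi(u|z)=\mathbb P\{X_Q=u\mid Z=z\}$. Since $\mathbb H(S|Z)\le\log|\mathcal S_n|$,
$$\Delta_n\le\log M-\mathbb H(S,K|Z)=\mathbb E\log\Big(M\sum_{u\in X_Q+\Lambda_3}\pi(u|Z)\Big).$$
Jensen's inequality and (16) give
$$\mathbb E_\Lambda\Delta_n\le\mathbb E\log\big(1+M\pi(X_Q|Z)\big).\tag{18}$$
The integrand is at most $\log(1+M)=O(n)$. For large $n$, the event $X_Q=0$ is the event $s\notin\mathcal I$, and it contributes at most $e^{-nE+o(n)}$.

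To treat $X_Q\ne0$, split $\mathcal I$ into $T=O(n)$ intervals $\mathcal I_j$, of length at most $1/n$, on which $q(\cdot)$ is constant. For $u\neq0$ we have $\pi(u|z)=\sum_j\pi_j(u|z)$, where
$$\pi_j(u|z)=\mathbb P\{X_Q=u,\ s\in\mathcal I_j\mid Z=z\}.$$
The function $\psi(x)=x\log(1+Mx)$ is increasing and satisfies $\psi(Tx)\le T^2\psi(x)$. Hence $\psi(\sum_j\pi_j)\le T^2\sum_j\psi(\pi_j)$. The contribution of $X_Q\neq0$ to (18) is thus at most
$$T^2\sum_j\mathbb E\Big[1_{\{s\in\mathcal I_j\}}\log\big(1+M\pi_j(X_Q|Z)\big)\Big].\tag{19}$$

Consider an outcome with $s\in\mathcal I_j$, $X_Q=u$, $Z=z$ and $(m,c)\in\Omega$. By (14), every source vector counted in $\pi_j(u|z)$ has power $s+o(1)$ and cosine $q(s)+o(1)$ with $u$. Given $Z=z$, the source has law $\mathcal N(\rho_2z,\sigma_2^2I_n)$. We apply Lemma 3(a) with $z$ in place of $x$, and then Lemma 2(a):
$$\pi_j(u|z)\le e^{-n[L_2(m,c;s,q)-d(m)]+o(n)}=e^{-nA(s,q;m,c)+o(n)}.$$
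Since $\log(1+x)\le x$, the logarithm in (19) is at most $\exp(-n[A-R_P-R_K]^++o(n))$. Define
$$G_2(s,q)=\min_{m,c}\big\{L_2(s,q;m,c)+[A(s,q;m,c)-R_P-R_K]^+\big\}.$$
Integrating against (15) gives
$$\mathbb E_\Lambda\Delta_n\le\exp\Big(-n\min\big\{E,\ \inf_{s\in\mathcal I}G_2(s,q(s))\big\}+o(n)\Big).\tag{20}$$

These estimates give an achievability result with no upper limit on the exponents.

**Proposition 1.** *Let $R_P,R_K,E_1,E_2>0$. Suppose that for every admissible $s$ there is $q\in(0,1)$ with $G_1(s,q)\ge E_1$ and $G_2(s,q)\ge E_2$. Then $R_K$ is $(E_1,E_2)$-achievable by the deterministic lattice protocol.*

*Proof.* Such a $q$ also exists when $E_1\le d(s)<E_2$. Indeed, $G_1\ge d(s)$ for every $q$. Also, $\iota(c)+d(m)$ is bounded on the compact set $\{L_2\le E_2\}$, so $G_2\ge E_2$ when $q$ is close to $1$.

Fix $0<\delta<E_2$ and take $E=E_2-\delta$. The functions $G_i$ are continuous, by Lemma 2(b), and $\mathcal I$ is compact. So there is a step function with $G_i(s,q(s))\ge E_i-\delta$ on $\mathcal I$ for $i=1,2$.

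By Markov's inequality, some choice of $\Lambda_2,\Lambda_3$ makes both $\epsilon_n$ and $\Delta_n$ at most three times their averages. By (17) and (20), this choice achieves the exponents $E_i-\delta$. Finally, let $\delta\to0$ sufficiently slowly with $n$. ∎

### F. Converse for arbitrary one-way protocols

We prove part 1 of Theorem 2. Suppose that $R_K>E_2$ is $(E_1,E_2)$-achievable, and fix an admissible $s$. We must find $q$ with
$$\Phi(s,q)\le R_P,\qquad\Psi(s,q)\ge R_P+R_K.\tag{21}$$

Both $\epsilon_n$ and $\Delta_n$ are averages of nonnegative quantities over the public randomness. We may therefore fix that randomness, at the cost of a factor $3$. We may also take Bob's decoder to be deterministic.

We bound the leakage from below by tests. Suppose that an event has probability $\beta$ under $p_{KSZ}$ and probability $\beta'$ under $\mathcal U\times p_{SZ}$. Data processing gives $\Delta_n\ge\beta\log(\beta/\beta')-\beta$, so
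$$\beta\ge e^2\beta'\quad\Longrightarrow\quad\Delta_n\ge\beta.\tag{22}$$

*Conditioning on a shell.* Let $U=(S,K)$. Let $\mu$ be the law of $(U,X)$ conditioned on $\big|\|X\|^2-ns\big|\le n^{3/4}$, an event of probability $e^{-nd(s)+o(n)}$. A *restriction* of $\mu$ is obtained by conditioning further on an event in $(U,X)$ whose $\mu$-probability is bounded away from zero. The law $\mu$ is itself a restriction. As before, $X_\tau=X+\sqrt\tau N$ with $N$ independent.

Under any restriction, $X$ has density at most $(2\pi es)^{-n/2}e^{o(n)}$ and power $s+o(1)$. The entropy power inequality and the Gaussian maximum entropy bound then give, for each fixed $\tau\ge0$,
$$h(X_\tau)=\tfrac n2\log\big(2\pi e(s+\tau)\big)+o(n).$$
It follows that
$$h(X_\tau|U)=\tfrac n2\log\big(2\pi e(s+\tau)\big)-\mathbb H(U)+\mathbb H(U|X_\tau)+o(n).\tag{23}$$

*The noise threshold of the protocol.* Consider the smallest probability of error, under $\mu$, in guessing $K$ from $(S,X_\tau)$. It is nondecreasing in $\tau$. Let $\tau_*$ be the supremum of the values of $\tau$ for which it tends to zero.

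Put $t_i=\sigma_i^2/\rho_i^2$. Given $(U,X)$, the vectors $Y/\rho_1$ and $Z/\rho_2$ have the laws of $X_{t_1}$ and $X_{t_2}$. We claim that
$$t_1\le\tau_*\le t_2.$$
The first inequality holds because Bob's error probability on the shell is at most $e^{-n(E_1-d(s))+o(n)}$. If the second failed, Eve could guess $K$ with probability at least $e^{-nd(s)-o(n)}$. Under $\mathcal U\times p_{SZ}$ her guess succeeds with probability $1/|\mathcal K_n|$. Since $d(s)<E_2<R_K$, (22) would contradict the bound on $\Delta_n$.

Define $D_*\in(0,s)$, $q$ and $c(\tau)$ by
$$1+\frac{\tau_*}{D_*}=\Big(1+\frac{\tau_*}s\Big)e^{2R_P},\qquad q=\sqrt{1-\frac{D_*}s},\qquad c(\tau)=q\sqrt{\frac s{s+\tau}},$$
and let $c_*=c(\tau_*)$. Then
$$\iota(c(\tau))=\frac12\log\frac{s+\tau}{D_*+\tau},\qquad\iota(q)-\iota(c_*)=R_P.\tag{24}$$
As $\tau$ ranges over $(\tau_*,\infty)$, $c(\tau)$ ranges over $(0,c_*)$. The typical point of $L_i$ has $c=c(t_i)$. We will show that this $q$ satisfies (21).

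Let $0<D<D_*$. Take $\tau_0<\tau_*$ so close to $\tau_*$ that $(1+\tau_0/s)e^{2R_P}<1+\tau_0/D$. Under any restriction, the error in guessing $K$ from $(S,X_{\tau_0})$ still vanishes. Fano's inequality gives
$$\mathbb H(K|S,X_{\tau_0})=o(n),\qquad\mathbb H(U|X_{\tau_0})\le nR_P+o(n).\tag{25}$$
By (23) and $\mathbb H(U|X)\ge0$,
$$h(X_{\tau_0}|U)-h(X|U)\le\tfrac n2\log(1+\tau_0/s)+nR_P+o(n).$$
Hence every restriction satisfies hypothesis (4), with these $D$ and $\tau_0$, for large $n$. This lets us transfer events from any noise level above $\tau_*$ to the true channels.

**Lemma 4.** *Let $\tau>\tau_*$, $m>0$ and $a=\sqrt{m/(s+\tau)}$. Let $W=Y$ if $i=1$, and $W=Z$ if $i=2$. Suppose that $\mu\{(U,X_\tau)\in\mathcal F_n\}\ge3\gamma>0$ along a subsequence. Then, along that subsequence,*
$$\mathbb P\Big\{(U,W/a)\in\mathcal F_n,\ \big|\|W\|^2-nm\big|\le2a^2n^{3/4}\Big\}\ge e^{-nL_i(s,q;m,c(\tau))-o(n)}.$$

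*Proof.* Let $\mathcal F'$ consist of the pairs $(u,y)\in\mathcal F_n$ with $\big|\|y\|^2-n(s+\tau)\big|\le2n^{3/4}$. By Chebyshev's inequality, $\mu\{(U,X_\tau)\in\mathcal F'\}\ge2\gamma$ for large $n$. The event $\{P_\tau1_{\mathcal F'}(U,X)\ge\gamma\}$ therefore has $\mu$-probability at least $\gamma$. Let $\nu$ be the corresponding restriction, and put $t=\sigma_i^2/(a\rho_i)$.

Apply Corollary 1 under $\nu$. Let $n\to\infty$, then $\eta\downarrow0$, then $D\uparrow D_*$. Since $\nu$ does not depend on $\eta$ or $D$, this gives
$$\nu\{(U,X_t)\in\mathcal F'\}\ge e^{-nC_{D_*}(t,\tau)-o(n)}.$$

Given $X=x$, the log-densities of $W/a$ and $X_t$ at $y$ have the same cross term $\langle x,y\rangle/t$. For $x$ and $y$ in their shells, the ratio of the first density to the second is therefore $e^{-n\Gamma+o(n)}$, where
$$\Gamma=\frac12\log\frac{\sigma_i^2}{a^2t}+\frac{m+\rho_i^2s}{2\sigma_i^2}-\frac{2s+\tau}{2t}.$$
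The variables $U$ and $W$ are conditionally independent given $X$. So the probability in the lemma is at least $\exp(-n[d(s)+\Gamma+C_{D_*}(t,\tau)]-o(n))$.

It remains to identify this exponent. Let $c=c(\tau)$, and let $b$ be the positive root of $D_*b^2+tb=D_*+\tau$. In (2) we have
$$\kappa=\frac{\sqrt{s(s+\tau)}}t,\qquad\kappa qc=\frac{s-D_*}t,\qquad\kappa\bar q\bar c=\frac{\sqrt{D_*(D_*+\tau)}}t.$$
The number $w=b\sqrt{D_*/(D_*+\tau)}$ satisfies $1-w^2=bt/(D_*+\tau)$ and $w/(1-w^2)=\kappa\bar q\bar c$. It is thus the maximizer in (1), and
$$F(\kappa\bar q\bar c)=\frac{bD_*}t+\frac12\log\frac{bt}{D_*+\tau}.$$
Substituting in (2), and using (24) and the equation for $b$, we find
$$L_i-d(s)-\Gamma=-\frac12-\frac12\log b+\frac{\tau+2D_*-2bD_*}{2t}=C_{D_*}(t,\tau).\qquad∎$$

*The reliability constraint.* Fix $\tau>\tau_*$ and $m>0$. Let $\mathcal F_n$ be the set of pairs $(u,y)$ for which Bob, given the message in $u$ and the observation $ay$, fails to output the key in $u$. By the definition of $\tau_*$, $\mu\{(U,X_\tau)\in\mathcal F_n\}$ does not tend to zero. Lemma 4 gives $E_1\le L_1(s,q;m,c(\tau))$.

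Letting $\tau\downarrow\tau_*$ shows that the set $\{(m,c):L_1<E_1\}$ misses the line $c=c_*$. This set is connected and contains the typical point, where $c=c(t_1)\ge c_*$. It therefore lies in $\{c>c_*\}$. By Lemma 2(d) and (24), $\Phi(s,q)\le R_P$.

*The secrecy constraint.* Again fix $\tau>\tau_*$ and $m>0$. Under $\mu$,
$$\begin{aligned}
\mathbb H(K|S,X_\tau)&\overset{(a)}\le\mathbb H(U|X_\tau)-\mathbb H(S|X_{\tau_0})\\
&\overset{(b)}=\mathbb H(U|X_\tau)-\mathbb H(U|X_{\tau_0})+o(n)\\
&\overset{(c)}\le\frac n2\log\frac{(D+\tau)(s+\tau_0)}{(D+\tau_0)(s+\tau)}+o(n).
\end{aligned}$$
Here (a) uses the chain rule and data processing, (b) uses (25), and (c) uses (23) and (5). Letting $D\uparrow D_*$ and $\tau_0\uparrow\tau_*$, we get
$$\mathbb H(K|S,X_\tau)\le n\ell+o(n),\qquad\ell=\iota(c_*)-\iota(c(\tau)).$$

Fix $\delta>0$. Let $\mathcal L(S,y)$ be the list of keys whose $\mu$-posterior probability given $S$ and $X_\tau=y$ is at least $e^{-n(\ell+\delta)}$. For messages of $\mu$-probability zero, let the list be empty. The list has at most $e^{n(\ell+\delta)}$ elements. By Markov's inequality,
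$$\mu\{K\in\mathcal L(S,X_\tau)\}\ge\frac\delta{\ell+\delta}-o(1).$$

Consider the event that $K\in\mathcal L(S,Z/a)$ and $\big|\|Z\|^2-nm\big|\le2a^2n^{3/4}$. Write $L_2=L_2(s,q;m,c(\tau))$. Lemma 4 bounds the true probability $\beta$ of this event, and the list size bounds its probability $\beta'$ under $\mathcal U\times p_{SZ}$:
$$\beta\ge e^{-nL_2-o(n)},\qquad\beta'\le e^{n(\ell+\delta-R_K-d(m))+o(n)}.$$
If $L_2<E_2$, then (22) forces $R_K\le\ell+\delta+L_2-d(m)$. Let $\delta\to0$ and use (24). We conclude that
$$R_P+R_K\le A(s,q;m,c)\quad\text{whenever }L_2(s,q;m,c)<E_2\text{ and }0\le c\le c_*,\tag{26}$$
where the endpoints in $c$ follow by continuity.

At $c=c_*$, (26) would give $R_K\le L_2<E_2$, contrary to our assumption. So the connected set $\{L_2<E_2\}$ misses that line. It contains the typical point, where $c=c(t_2)\le c_*$, and hence it lies in $\{c<c_*\}$.

Replacing $c$ by $|c|$ increases neither $L_2$ nor $A$. The inequality in (26) therefore holds on all of $\{L_2<E_2\}$, and by Lemma 2(d) on $\{L_2\le E_2\}$. Thus $\Psi(s,q)\ge R_P+R_K$. This proves (21), and with it part 1 of Theorem 2. ∎

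### G. Optimal trade-off between rates and exponents

We now prove parts 2 and 3 of Theorem 2.

*The limit of small exponents.* Let
$$H_i(q)=\iota(q)-\iota(\rho_iq)=\tfrac12\log\big(1+\sigma_i^2q^2/(1-q^2)\big).$$
The function $H_1$ increases from $0$ to $\infty$ on $(0,1)$. Eliminating $q$ and comparing with (10) gives
$$H_2(q)=H_1(q)+\bar R_K(H_1(q)).\tag{27}$$
Evaluating (12) at the typical points gives $\Phi(1,q)\ge H_1(q)$ and $\Psi(1,q)\le H_2(q)$. Since $\bar R_K$ is increasing, $R^*\le\bar R_K(R_P)$.

Conversely, fix $q$ with $H_1(q)<R_P$. As $E_i\to0$, the compact set $\{(s,m,c):L_i\le E_i\}$ shrinks to the point $(1,1,\rho_iq)$. Thus $\Phi(s,q)\to H_1(q)$ and $\Psi(s,q)\to H_2(q)$, uniformly over admissible $s$. It follows that $\liminf R^*\ge H_2(q)-R_P$. Letting $H_1(q)\uparrow R_P$ proves that $R^*\to\bar R_K(R_P)$.

*Choice of $E_0$.* Define $q_0\in(0,1)$ by $\iota(q_0)=R_P/2$. As $E\downarrow0$, the compact sets $\{(s,q,m,c):q_0\le q\le1,\ L_i\le E\}$ decrease to the set on which $s=m=1$ and $c=\rho_iq$. On that set, $\partial_cL_i=0$ and $\iota'(c)\ge c\ge\rho_2q_0>0$. We can therefore choose $E_0\in(0,R_P/2]$ such that, for $i=1,2$,
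$$q\ge q_0,\ L_i\le E_0\quad\Longrightarrow\quad c>0\ \text{ and }\ 2|\partial_cL_i|\le\iota'(c).\tag{28}$$
Since $R^*\to\bar R_K(R_P)>0$, we may also require that $R^*(E_1,E_2)>E_0$ for all $E_1,E_2\in(0,E_0]$. The "only if" statement of part 2 then follows from part 1.

*The bounds meet.* Let $E_1,E_2\le E_0$ and $0<R_K<R^*(E_1,E_2)$. For each admissible $s$, there is $q$ satisfying (21). At the typical point we have $A\le\iota(q)+d(s)$. Hence $\iota(q)\ge R_P-E_0\ge R_P/2$, and (28) applies. We check the two hypotheses of Proposition 1. In the minimum defining $G_i$, only points with $L_i<E_i$ need to be considered.

Let $L_1(s,q;m,c)<E_1$. Keeping the other variables fixed, decrease $c$ to the first value $c'$ at which $L_1=E_1$. This value exists by Lemma 2(b). By (28), $L_1+\iota$ is nondecreasing on $[c',c]$. Using $\Phi\le R_P$, we get
$$L_1(c)+\iota(c)\ge E_1+\iota(c')\ge E_1+\iota(q)-R_P.$$
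Together with $R_P\ge E_1$, this yields $L_1+R_P-[\iota(q)-\iota(c)]^+\ge E_1$. Thus $G_1\ge E_1$.

Let $L_2(s,q;m,c)<E_2$. Increase $c$ to the first value $c'$ at which $L_2=E_2$. On $[c,c']$, (28) gives $\partial_c(L_2+A)=2\partial_cL_2-\iota'\le0$. Using $\Psi\ge R_P+R_K$, we get
$$L_2(c)+A(c)\ge E_2+A(c')\ge E_2+R_P+R_K.$$
Thus $G_2\ge E_2$.

By Proposition 1, the lattice protocol achieves every $R_K<R^*$. Letting the key rate increase to $R^*$ sufficiently slowly with $n$ achieves $R^*$ itself. This proves part 2.

*The critical rate.* By uniform continuity, there is $\eta>0$ such that $L_i(1,q;1,c)\le E_0$ whenever $q_0\le q\le1$ and $|c-\rho_iq|\le\eta$. Set
$$R_{\rm cr}=\bar R_K(R_P)-\eta^2/4.$$
Suppose that $\max(E_1,E_2)=E_0$, and let $q\ge q_0$ satisfy $\Phi(1,q)\le R_P$.

- If $E_1=E_0$, take $(m,c)=(1,\rho_1q-\eta)$ in (12). Here $c>0$ by (28), and $\iota'(x)\ge x$ for $x\geq 0$. Hence $H_1(q)\le R_P-\eta^2/2$. We also have $\Psi(1,q)\le H_2(q)$.
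- If $E_2=E_0$, take $(m,c)=(1,\rho_2q+\eta)$. By (28), $\partial_cA\le-c/2$ between the typical point and this one. Hence $\Psi(1,q)\le H_2(q)-\eta^2/4$. We also have $H_1(q)\le R_P$.

In both cases, (27) gives $\Psi(1,q)-R_P\le R_{\rm cr}$. Values $q<q_0$ give $\Psi(1,q)\le\iota(q)<R_P$, and they do not affect the supremum in (13) because $R^*>0$. Therefore $R^*(E_1,E_2)\le R_{\rm cr}$.

A rate that is achievable with $\max(E_1,E_2)>E_0$ is also achievable with the exponents $\min(E_i,E_0)$. By part 2 and the bound just proved, it is at most $R_{\rm cr}$. This proves part 3 and completes the proof of Theorem 2. ∎

## V. Conclusions and perspectives

Nested lattices attain the optimal one-way trade-off for scalar Gaussian sources without dithering or randomized rounding, and with exponential decay at all key rates below the curve. When Eve's correlation is nonzero and the key rate exceeds $R_{\rm cr}$, they attain the entire region of positive error and secrecy exponents. In that range, neither private nor public randomness improves the exponents.

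Several questions remain. We obtained $E_0$ and $R_{\rm cr}$ by compactness and did not compute their best values. At lower key rates, Proposition 1 and part 1 of Theorem 2 still give bounds, but we do not claim that they meet. The exact exponents for $\rho_2=0$, for secrecy in variational distance, and for interactive protocols are not determined here. It would also be useful to implement the ring quantizer and the line decoder efficiently.

## Appendix A. Existence of the fine lattice

We use the following result.

**Proposition 2** (Ordentlich, Regev and Weiss [8, Theorem 1.2]). *Let $n>25$ and $\varepsilon,\delta\in(0,1)$. Let $\mathcal B\subset\mathbb R^n$ be a convex body with $\mathrm{vol}(\mathcal B)\ge2^{66}(\varepsilon\delta)^{-6.5}n^3$. Let $\Lambda$ be a random lattice of unit covolume, drawn from the Haar–Siegel measure. Then, with probability greater than $1-\delta$,*
$$\sup_{x\in\mathbb R^n}\Big|\frac{|\Lambda\cap(\mathcal B+x)|}{\mathrm{vol}(\mathcal B)}-1\Big|<\varepsilon.$$

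*Proof of Lemma 1.* Rescale so that the covolume equals the volume of the unit ball. Let $r_j=e^{j/\sqrt n}$ for $1\le j\le n$, so that $r_j^n\ge e^{\sqrt n}$. Apply Proposition 2 to the balls of these radii, with $\varepsilon=1/2$ and $\delta=1/(2n)$. For large $n$, a union bound gives a lattice $\Lambda_1$ with
$$\tfrac12r_j^n\le|\Lambda_1\cap B(x,r_j)|\le\tfrac32r_j^n\qquad\text{for all }x\text{ and }j.$$
Rounding $r$ up to the next $r_j$ proves (a). The ball $B(0,1)$ contains at least $1/\|v\|$ integer multiples of a nonzero lattice vector $v$, so (a) implies (c).

For (b), consider the ring $\mathcal O(x_0,\omega)$, and let $\zeta=\sqrt{r_2^2-r_1^2}=O(n^{-1/4})$. The ball $B(x_0,r_2)$ contains at least $\frac12e^{2\sqrt n}$ lattice points. The three balls of radius $r_1$ centered at $x_0$ and $x_0\pm\zeta\omega$ together contain at most $\frac92e^{\sqrt n}$. So, for large $n$, some lattice point $x_0+v$ satisfies
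$$r_1<\|v\|\le r_2,\qquad\|v\pm\zeta\omega\|>r_1.$$
Expanding the last two inequalities gives
$$2\zeta|\langle v,\omega\rangle|<\|v\|^2+\zeta^2-r_1^2\le2\zeta^2.$$
Thus $|\langle v,\omega\rangle|<\zeta$ and $\|v\|=1+O(n^{-1/2})$. The point $x_0+v$ is therefore within $O(n^{-1/4})$ of the ring. ∎

## Appendix B. Proofs of Lemmas 2 and 3

Write $\sigma^2=1-\rho^2$. For $y_1,y_2\in\mathbb R$ and $v>0$, let
$$V(y_1,y_2,v)=d\Big(\frac v{\sigma^2}\Big)+\frac{(y_1-\rho q\sqrt s)^2+(y_2-\rho\bar q\sqrt s)^2}{2\sigma^2}\ge0.$$
Substituting $y_1=c\sqrt m$, $y_2=w\bar c\sqrt m$ and $v=m-y_1^2-y_2^2$ gives
$$V=d(m)+\iota(c)+\iota(w)-\iota(\rho)+\frac{\rho^2(s+m)}{2\sigma^2}-\kappa(qc+w\bar q\bar c).$$
Minimizing over $w$ and comparing with (2), we obtain
$$L_\rho(s,q;m,c)-d(s)=\min_{y_2}V(y_1,y_2,m-y_1^2-y_2^2),\qquad y_1=c\sqrt m.\tag{29}$$

*Proof of Lemma 2.* Part (a) can be read from (2), and part (c) follows from (29).

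If $L_\rho\le E$, then (29) bounds $|\log s|$, $|y_1|$, and the values of $|y_2|$ and $|\log v|$ at the minimizer. Hence $m=y_1^2+y_2^2+v$ lies in a compact subset of $(0,\infty)$, and $1-c^2\ge v/m$ is bounded away from zero. Since $L_\rho$ is continuous, this proves (b).

As a function of $(m,y_1,y_2)$, the expression minimized in (29) is $-\frac12\log(m-y_1^2-y_2^2)$ plus an affine function. It is therefore convex. Minimizing over $y_2$ shows that $L_\rho$ is convex in the coordinates $(m,c\sqrt m)$. In these coordinates, $\{L_\rho<E\}$ is convex. It also contains the open segment from the typical point to any point of $\{L_\rho\le E\}$. This proves (d). ∎

*Proof of Lemma 3.* Choose an orthonormal basis in which $u/\|u\|=(1,0,\dots,0)$ and $x=\sqrt{ns}\,(q,\bar q,0,\dots,0)$. Let $y_1,y_2$ be the first two coordinates of $W/\sqrt n$, and let $v$ be the sum of the squares of its other coordinates. These three variables are independent. The first two are Gaussian, with means $\rho q\sqrt s$ and $\rho\bar q\sqrt s$ and variance $\sigma^2/n$. The variable $nv/\sigma^2$ is chi-squared with $n-2$ degrees of freedom. The pair in the lemma is $m=y_1^2+y_2^2+v$ and $c=y_1/\sqrt m$.

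Chernoff bounds confine $y_1$, $y_2$ and $\log v$ to a bounded interval outside an event of probability $e^{-nE}$. This proves (b).

By Stirling's formula, the joint density of $(y_1,y_2,v)$ is at most $n^{O(1)}(v/\sigma^2)^{-2}e^{-nV}$. Since $z^{-2}e^{-4d(z)}=e^{2-2z}\le e^2$ for $z>0$, it is at most $n^{O(1)}e^{-(n-4)V}$. Change variables to $(m,c,y_2)$, with Jacobian $\sqrt m$, and integrate over $|y_2|<\bar c\sqrt m$. By (29), the density of $(m,c)$ is at most
$$n^{O(1)}\,m\,e^{-(n-4)[L_\rho-d(s)]}.$$
Both $m$ and $L_\rho$ are bounded on compact sets, which proves (a). ∎
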